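# Concave Price Impact and Long Memory in a General Limit-Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a two-sided limit-order book allows a risk-neutral investor to earn an unlimited income from a weak signal. The book has arbitrary shape, subject to at most exponential growth. The effect of a trade decays according to a nonconstant completely monotone kernel, and the unaffected price has an Ornstein–Uhlenbeck drift. None of these models admits price manipulation. Nevertheless, the expected profit per unit time is unbounded if and only if the kernel is not integrable and the depth of the book is unbounded. Square-root impact with power-law decay falls in this case. When the density of the book grows like $|p|^{k-1}$, $k>1$, and the kernel decays like $t^{-\gamma}$, $0<\gamma<1$, we solve the trading problem to leading order. The value grows like $T^{1+(1-\gamma)(k-1)/2}$, with a constant that we identify. After rescaling, every asymptotically optimal strategy drives the price along one of two opposite deterministic curves. Infinite capacity also occurs when the long memory varies with the price level.

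**Key words.** limit-order book, price impact, square-root law, power-law decay, optimal trading

**AMS subject classifications.** 91G80, 93E20, 49J45, 45D05

## 1. Introduction.

We study an investor who trades on a short-lived signal over a long period of time. His orders are filled from a limit-order book of general shape, and the volume they remove returns gradually. The *capacity* of the market is the largest expected profit per unit time that he can sustain. Price impact is supposed to keep this number finite.

Two empirical findings guide the choice of a model. Impact is concave in order size, close to a square root [20], and it decays like a nonintegrable power of time [5]. In a limit-order book, the first finding says that depth grows with the distance from the unaffected price. We show that the two findings together make the capacity infinite.

The mechanism is as follows. Under long memory, the cost of holding the price at a given displacement is sublinear in time. The investor can therefore move the price to a deep part of the book, keep it there almost for free, and trade his signal against the depth he finds.

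Our results concern a two-sided book of at most exponential growth, a nonconstant completely monotone decay kernel, and a stationary Ornstein–Uhlenbeck drift of any positive size.

- The capacity is infinite exactly when the kernel is not integrable and the depth is unbounded (Theorem 4.1).
- Under long memory, an odd impact function that is concave on the positive half-line has the same capacity as the linear function with its asymptotic slope. This remains true with a quadratic slippage cost. Transient square-root impact then costs nothing in the long run (Theorem 4.5).
- When the book and the nonintegrable kernel have power-law tails, we find the value and the optimal price path to leading order (Theorem 4.6). For square-root impact and decay $t^{-1/2}$, the value grows like $T^{5/4}$. If positions are limited to $M$ shares, the capacity of that model is of exact order $M^{1/4}$ (Theorem 4.9).
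- Allowing each price level its own long memory does not help. For such books with a locally bounded density, finite capacity forces the impact of large orders to be at least linear in their size (Theorem 4.10).

Resilient limit-order books go back to Obizhaeva and Wang [16]. Alfonsi, Fruth, and Schied [3] allow a general positive density. Predoiu, Shaikhet, and Shreve [17], whose paper is our starting point, remove the restrictions on the shape. They rewrite the cost in terms of the volume missing from the book, so that execution becomes a choice of the levels at which to hold the price. We use the same change of variables and ask which level an investor with a signal would choose. Hey, Mastromatteo, Muhle-Karbe, and Webster [13] obtain explicit rules for trading signals under concave impact with exponential decay, and they discuss several decay rates.

The compatibility of concavity with slow decay has mostly been tested by the absence of price manipulation, following Huberman and Stanzl [14] and Gatheral [12]. Lee [15] proves that a nonlinear function applied to the trading rate, before the kernel, always permits manipulation. He also proves that every continuous nondecreasing function vanishing at zero is safe when applied after a completely monotone kernel.

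The second ordering is the one considered here. Abi Jaber, Bondi, De Carvalho, Neuman, and Tuschmann [1] proposed it in order to combine the square-root law with power-law decay. They derive a first-order condition and prove existence and uniqueness under additional hypotheses. We know of no earlier determination of the long-horizon value of this model. Our results do not contradict [15], since the profits we find require a signal. They show that absence of manipulation is not enough to reconcile the two empirical findings.

For linear impact, trading with signals and general kernels is treated in [2, 10, 19]. The linear calculation in Appendix A is a standard causal factorization, for which we claim no novelty. Our theorems do not cover books that re-center on the traded price, as in [8], or concavity produced by nonlinear resilience, as in [7]. Example 4.11 shows that some restriction of this kind is necessary.

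Section 2 sets up the model, and section 3 expresses cost and gain in terms of the volume effect. Section 4 contains the main results. Two lemmas are proved in the appendices.

## 2. The model.

Let $W$ be a two-sided Brownian motion relative to a filtration $\{\mathcal F_t\}_{t\in\mathbb R}$ satisfying the usual conditions. Fix $\sigma,\theta>0$. The *signal* is the stationary process
$$Z_t\triangleq\sigma\sqrt{2\theta}\int_{-\infty}^t e^{-\theta(t-v)}\,dW_v .$$
It has mean zero and variance $\sigma^2$, and
$$\mathbb E[Z_{t+r}\mid\mathcal F_t]=e^{-\theta r}Z_t,\qquad r\ge0. \tag{2.1}$$
The unaffected price $A_t$ is the sum of $\int_0^tZ_v\,dv$ and a square-integrable martingale.

Following [17], we describe the book by a measure $\mu$, here on the whole real line, which counts shares by their distance from $A_t$. Atoms and gaps are permitted. We assume that both half-lines have infinite mass and that $\mu([-p,p])$ grows at most exponentially in $p$. The book has *bounded depth* if
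$$\sup_{p\in\mathbb R}\mu([p,p+1])<\infty .$$
Set $F(p)=\mu([0,p))$ for $p\ge0$ and $F(p)=-\mu([p,0))$ for $p<0$, and define
$$\psi(y)\triangleq\sup\{p:F(p)<y\},\qquad \Phi(y)\triangleq\int_0^y\psi(x)\,dx,\qquad \Phi^*(p)\triangleq\int_0^pF(z)\,dz .$$
The *impact function* $\psi$ is nondecreasing, with $\psi(0)\le0\le\psi(0+)$. The functions $\Phi$ and $\Phi^*$ are nonnegative convex conjugates.

The *kernel* $G$ is a nonconstant completely monotone function on $(0,\infty)$ that is integrable near zero. It has *long memory* if $\int_0^\infty G(t)\,dt=\infty$.

A *strategy* is a position process $X_t=\int_0^tu_v\,dv$ whose rate $u$ is progressively measurable and bounded. The bound may depend on the strategy. Its *volume effect* is
$$E_t\triangleq\int_0^tG(t-v)u_v\,dv .$$
A *price selection* is a measurable process $D$ with $\psi(E_t)\le D_t\le\psi(E_t+)$. Trades take place at $A_t+D_t$. If the book has no gaps, then $D=\psi(E)$. At a gap we extend the convention of [17] to both sides and use the cheapest selection. The impact cost is thus
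$$\mathcal C_T(X)\triangleq\int_0^T\big(\psi(E_t)u_t^+-\psi(E_t+)u_t^-\big)\,dt .$$
We value the final position at $A_T$. After an integration by parts, the expected profit is
$$J_T(X)\triangleq\mathbb E\Big[\int_0^TZ_tX_t\,dt-\mathcal C_T(X)\Big]. \tag{2.2}$$

**Definition 2.1.** *The* value *is $V_T\triangleq\sup_XJ_T(X)$. A strategy on $[0,\infty)$ is* bounded *if both $X$ and $u$ are bounded. The* capacity *is*
$$\mathcal K\triangleq\sup_{X\text{ bounded}}\ \liminf_{T\to\infty}\frac{J_T(X)}{T}.$$
*The same supremum over bounded strategies with $|X|\le M$ is denoted by $\mathcal K(M)$.*

Clearly $\mathcal K\le\liminf_T V_T/T$. A bounded strategy has a bounded volume effect, because the second mean value theorem gives
$$|E|\le\|u\|_\infty\int_0^1G(t)\,dt+2G(1)\|X\|_\infty .$$
Steering it to a prescribed position during $[T-1,T]$ therefore changes $J_T$ by $O(1)$. In particular, the capacity does not depend on our way of valuing the final position.

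*Example 2.2 (discrete order book).* Place $n_j$ shares at each integer $j$. The depth is bounded if and only if the sequence $n_j$ is bounded.

*Example 2.3 (square-root book).* If $\mu(dp)=2|p|\,dp$, then $\psi(y)=\operatorname{sgn}(y)\sqrt{|y|}$. The depth is unbounded.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $T$ or on the strategy.

## 3. Simplification of cost and gain.

The Laplace transform $\widehat G$ is a nonzero Stieltjes function. Its reciprocal is therefore a complete Bernstein function [18, Theorems 6.2 and 7.3]. This means that
$$\phi(z)\triangleq\frac1{\widehat G(z)}=az+b+\int_{(0,\infty)}\frac{z}{z+\lambda}\,m(d\lambda), \tag{3.1}$$
where $a\ge0$, $b=1/\int_0^\infty G$, and $m$ is a measure with $\int(1+\lambda)^{-1}m(d\lambda)<\infty$. Define
$$\ell(t)\triangleq b+\int e^{-\lambda t}m(d\lambda),\qquad \nu(t)\triangleq-\ell'(t),\qquad N(t)\triangleq a+\int_0^t\ell(r)\,dr .$$
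Then $N(t)/t\to b$, and long memory means $b=0$. In that case $m\ne0$, because $G$ is not constant, and so $\nu>0$ everywhere.

Write $\mathcal Mg=ag+\ell*g$. By (3.1), every strategy satisfies $X=\mathcal ME$. Conversely, an adapted, uniformly Lipschitz process $E$ with $E_0=0$ is, on every finite horizon, the volume effect of the strategy with rate $\mathcal M(E')$.

Splitting the convolution at $L>0$ and applying the second mean value theorem to the tail, we obtain
$$\|\mathcal Mg\|_\infty\le N(L)\Big(\|g\|_\infty+\frac2L\Big\|\int_0^\cdot g\Big\|_\infty\Big). \tag{3.2}$$

When a horizon $T$ is fixed, we set $E_t=D_t=0$ for $t\notin[0,T]$. We write
$$\nabla_rg_t=g_t-g_{t-r},\qquad \langle g,h\rangle_\nu=\int_0^\infty\!\!\int_{\mathbb R}\nabla_rg_t\,\nabla_rh_t\,dt\,\nu(r)\,dr,$$
and
$$B(t,r)\triangleq\Phi(E_{t-r})-\Phi(E_t)+D_t\nabla_rE_t .$$
Since $D_t\in\partial\Phi(E_t)$, we have $B\ge0$. For each $r$, both $B(t,r)$ and $\nabla_rE_t$ vanish outside a set of times of length at most $2T$.

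The next identity is the analogue for general kernels of [17, Theorem 3.2]. It is a form of the convolution chain rule used in [15, 21]. We give a proof because $\psi$ may be discontinuous.

**Theorem 3.1.** *For every strategy and every price selection,*
$$\int_0^TD_tu_t\,dt=a\Phi(E_T)+b\int_0^TD_tE_t\,dt+\int_0^\infty\!\!\int_{\mathbb R}B(t,r)\,dt\,\nu(r)\,dr . \tag{3.3}$$
*This holds for any nondecreasing $\psi:\mathbb R\to\mathbb R$ with $\psi(0)\le0\le\psi(0+)$. In particular, $\mathcal C_T(X)\ge0$.*

*Proof.* Define $\phi_n$ and $\nu_n$ by restricting $m$ to $(0,n]$. Then $\nu_n$ is integrable and $\nu_n\uparrow\nu$. At each point of the line $\operatorname{Re}z=1$, all the terms in (3.1) lie in one closed quadrant. Hence $|\phi_n|\le|\phi|$ and $a|z|\le|\phi|$ on that line. By Plancherel's theorem, $aE$ is absolutely continuous, and
$$u^n_t\triangleq aE_t'+bE_t+\int_0^\infty\nabla_rE_t\,\nu_n(r)\,dr$$
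converges to $u$ in $L^2(0,T)$, since it is obtained from $u$ by the multiplier $\phi_n/\phi$.

Multiply $u^n$ by $D$ and integrate. The chain rule for convex functions turns the first term into $a\Phi(E_T)$. For the last term, note that $\Phi(E_{t-r})-\Phi(E_t)$ has integral zero over $\mathbb R$, so that
$$\int_0^TD_t\nabla_rE_t\,dt=\int_{\mathbb R}B(t,r)\,dt .$$
Monotone convergence now gives (3.3). ∎

We turn to the gain. From $X=\mathcal ME$ and (2.1),
$$\mathbb E\int_0^TZ_tX_t\,dt=\mathbb E\int_0^Tw(T-t)Z_tE_t\,dt,\qquad w(\tau)\triangleq a+\int_0^\tau e^{-\theta r}\ell(r)\,dr. \tag{3.4}$$
We abbreviate $w=w(\infty)=\phi(\theta)/\theta$.

**Lemma 3.2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for $T\ge1$ and every strategy,*
$$J_T(X)\le\mathbb E\Big[w\int_0^TZ_tE_t\,dt-(1-\varepsilon)\,\mathcal C_T(X)\Big]+C_\varepsilon T. \tag{3.5}$$
*Moreover, for all $q\in\mathbb R$ and $\vartheta>0$,*
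$$q\nabla_rE_t-\vartheta B(t,r)\le\vartheta\int_{D_t-q/\vartheta}^{D_t}\big(E_t-F(z)\big)\,dz. \tag{3.6}$$

*Proof.* In (3.3), use $D_tE_t\ge\Phi(E_t)$ and keep only the times $t>T$ in the double integral. This gives
$$\mathcal C_T(X)\ge\int_0^T\ell(T-t)\Phi(E_t)\,dt .$$
Also $0\le w-w(\tau)\le\ell(\tau)/\theta$. Thus $J_T(X)$ exceeds the expectation in (3.5) by at most
$$N(T)\,\mathbb E\sup_y\big(|Z_0y|/\theta-\varepsilon\Phi(y)\big).$$
The expectation is finite because $\Phi^*$ grows at most exponentially, and $N(T)\le N(1)T$.

For (3.6), combine $(D_t-q/\vartheta)E_{t-r}-\Phi(E_{t-r})\le\Phi^*(D_t-q/\vartheta)$ with $D_tE_t-\Phi(E_t)=\Phi^*(D_t)$. ∎

## 4. Solution of the long-horizon problem.

The strategies we construct have two parts. A slow deterministic part carries the price to a deep region of the book, and a fast random part trades the signal there. The upper bounds all come from (3.6), with a suitable random choice of $q$.

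### 4.1. Finite and infinite capacity.

**Theorem 4.1.** *If $G$ has long memory and the depth of $\mu$ is unbounded, then $\mathcal K=\infty$, and hence $V_T/T\to\infty$. In every other case $V_T=O(T)$, and hence $\mathcal K<\infty$.*

To define the slow part, let
$$e(\tau)\triangleq\max\{-1,\min\{1,2\sin2\pi\tau\}\}.$$
For $y\in\mathbb R$ and $L\ge1$, let $X^{y,L}$ be the deterministic strategy with volume effect $ye(t/L)$. Since $e$ has mean zero, (3.2) gives
$$|X^{y,L}|\le3|y|N(L),\qquad |u^{y,L}|\le C|y|N(L)/L. \tag{4.1}$$
Adding $X^{y,L}$ to a strategy does not change the expected gain, because $\mathbb EZ_t=0$.

**Lemma 4.2.** *Let $X$ be a bounded strategy with $|E|\le H$, and let $P=\sup\{|\psi(x)|:|x|\le|y|+H\}$. Then, with an absolute constant $C$,*
$$\begin{aligned}\mathcal C_T(X+X^{y,L})\le{}&\int_0^T\big[\psi(ye(t/L)+E_t)-\psi(ye(t/L))\big]u_t\,dt\\&+CP\big(|y|N(L)+\|X\|_\infty\big)(1+T/L).\end{aligned} \tag{4.2}$$

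*Proof.* The cost is at most $\int_0^T\psi(ye(t/L)+E_t)(u_t+u^{y,L}_t)\,dt$. The part containing $u^{y,L}$ is controlled by (4.1). The function $\psi(ye(t/L))$ has variation at most $4P$ in each period. Integration by parts therefore bounds $\int_0^T\psi(ye(t/L))u_t\,dt$ by $CP\|X\|_\infty(1+T/L)$. ∎

**Lemma 4.3.** *There are $\varepsilon_0,c,C>0$, depending only on $\sigma$ and $\theta$, with the following property. Suppose that $H>0$ and $\psi(y+H)-\psi(y-H)\le\varepsilon_0$, and let $P$ be as in Lemma 4.2. For every $L\ge1$ there is a bounded strategy with $|X|\le C(|y|+H)N(L)$ and*
$$\liminf_{T\to\infty}\frac{J_T(X)}T\ge cN(1)H-CP(|y|+H)\frac{N(L)}L. \tag{4.3}$$

*Proof.* Fix a nonzero, nonnegative $\rho\in C_c^\infty(0,\infty)$ and set $\zeta_t=\int\rho(r)\operatorname{sgn}(Z_{t-r})\,dr$. This process and its first two derivatives are bounded. By (2.1),
$$\mathbb E[Z_t\zeta_t']=\theta\,\mathbb E|Z_0|\int\rho(r)e^{-\theta r}dr>0 .$$
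Fix a smooth, nonzero, nonnegative function $\chi$ of period 1 that is supported where $e=1$, and put
$$Y_t=c_0\frac d{dt}\big(\chi(t/L)\zeta_t\big).$$
We choose $c_0>0$, independently of $L\ge1$, so that $Y$, $Y'$, and $\int_0^\cdot Y$ are bounded by 1.

Let $X^0$ be the strategy with volume effect $HY$. By (3.2), its position and rate are bounded by $3N(1)H$. The function $t\mapsto\mathbb E[Z_tY_t]$ is periodic, with mean
$$c_1=c_0\,\mathbb E[Z_0\zeta_0']\int_0^1\chi(\tau)\,d\tau>0 .$$
By (3.4), the expected gain of $X^0$ per unit time converges to $c_1wH\ge c_1e^{-\theta}N(1)H$.

Take $X=X^0+X^{y,L}$. The bracket in (4.2) vanishes where $e(t/L)\ne1$, and it is at most $\varepsilon_0$ in absolute value elsewhere. Its contribution to the cost per unit time is at most $3\varepsilon_0N(1)H$. The choice $\varepsilon_0=c_1e^{-\theta}/6$ gives (4.3). ∎

*Proof of Theorem 4.1.* There are three cases.

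*Case I. Long memory and unbounded depth.* There are closed price intervals of length $\varepsilon_0$ with arbitrarily large mass. Hence the hypothesis of Lemma 4.3 holds with arbitrarily large $H$ and suitable $y$. Letting $L\to\infty$ in (4.3) gives $\mathcal K\ge cN(1)H$, and so $\mathcal K=\infty$.

*Case II. Integrable kernel.* Here $b>0$, and (3.3) gives $\mathcal C_T(X)\ge b\int_0^T\Phi(E_t)\,dt$. By (3.5) with $\varepsilon=1/2$,
$$J_T(X)\le T\,\mathbb E\big[\tfrac b2\Phi^*(2wZ_0/b)\big]+CT .$$

*Case III. Long memory and bounded depth.* Choose $c_2$ so that $c_2\int_1^2(1-e^{-\theta r})\nu(r)\,dr=2w$, and put $q_t=c_2Z_t$. By (2.1),
$$2w\,\mathbb E\int_0^TZ_tE_t\,dt=\mathbb E\int_1^2\!\!\int_{\mathbb R}q_t\nabla_rE_t\,dt\,\nu(r)\,dr .$$
Since $F(D_t)\le E_t\le F(D_t+)$, inequality (3.6) with $\vartheta=1$ gives
$$q_t\nabla_rE_t-B(t,r)\le|q_t|\,\mu\big([D_t-|q_t|,D_t+|q_t|]\big)\le C|q_t|(1+|q_t|).$$
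For each $r$, the left-hand side vanishes outside a set of length $2T$. Now (3.3) and (3.5), with $\varepsilon=1/2$, give $J_T(X)\le CT$. ∎

*Remark 4.4.* Case I uses only the stationarity of the signal and (2.1), so it also applies to a bounded, symmetric two-state Markov signal. It survives a small bid-ask spread as well. A fee of $\varepsilon_1$ per share lowers the right-hand side of (4.3) by at most $\varepsilon_1\big(3N(1)H+C|y|N(L)/L\big)$, which leaves the capacity infinite if $\varepsilon_1<c/3$.

*Example 2.2 (discrete order book, continued).* Under long memory, the capacity is finite if and only if $\sup_jn_j<\infty$. It does not matter how far from the unaffected price the large queues lie.

The model of [1] includes a slippage cost $\eta\int_0^Tu_t^2\,dt$. For $\eta\ge0$, let $\mathcal K_\eta[\psi]$ denote the capacity when this cost is subtracted in (2.2). The definition makes sense for every linear impact function $\kappa\,\mathrm{id}$ with $\kappa\ge0$. Slippage makes the capacity finite, but the concave part of the impact then has no effect on it.

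**Theorem 4.5.** *Assume long memory. Suppose that $\psi=\kappa\,\mathrm{id}+\psi_0$, where $\kappa\ge0$, $\psi_0$ is nondecreasing, and $\psi_0(x+1)-\psi_0(x)\to0$ as $|x|\to\infty$. Then*
$$\mathcal K_\eta[\psi]=\mathcal K_\eta[\kappa\,\mathrm{id}],\qquad\eta\ge0.$$
*If $\kappa=0$ and $\eta>0$, the common value is $\sigma^2/(4\eta\theta^2)$.*

The hypothesis holds for every odd $\psi$ that is concave on $[0,\infty)$, with $\kappa=\lim_{y\to\infty}\psi(y)/y$.

*Proof.* Theorem 3.1, applied to $\psi_0$, shows that $\mathcal K_\eta[\psi]\le\mathcal K_\eta[\kappa\,\mathrm{id}]$.

For the converse, let $X$ be bounded with $|E|\le H$. The function $\varpi(x)=\psi_0(x+H)-\psi_0(x-H)$ is bounded and vanishes at infinity. The bracket in (4.2) differs from $\kappa E_t$ by at most $\varpi(ye(t/L))$. As $L\to\infty$, the last term of (4.2) and the additional slippage contribute nothing per unit time, by (4.1). Hence $\mathcal K_\eta[\psi]$ is at least the long-run profit rate of $X$ in the linear model, less
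$$\|u\|_\infty\int_0^1\varpi(ye(\tau))\,d\tau .$$
This loss tends to zero as $y\to\infty$.

Finally, let $\kappa=0$ and $\eta>0$. By (2.1), the expected profit of a bounded strategy in the comparison model is
$$\frac{\sigma^2T}{4\eta\theta^2}-\eta\,\mathbb E\int_0^T\Big(u_t-\frac{Z_t}{2\eta\theta}\Big)^2dt+O(1).$$
Let $Z^n$ be $Z$ truncated at $\pm n$, and take $2\eta\theta u_t=Z^n_t-\frac1n\int_{t-n}^tZ^n_v\,dv$. This defines a bounded strategy. The mean square error tends to zero as $n\to\infty$, uniformly in $t$. ∎

### 4.2. Books and kernels with power-law tails.

Fix $k>1$ and $0<\gamma<1$, and put $s=1-\gamma$ and $f_0(p)=k|p|^{k-1}$. In this subsection we assume that $\mu$ has a locally bounded density $f$ and that
$$f(p)\sim f_0(p)\quad(|p|\to\infty),\qquad G(t)\sim\frac{t^{-\gamma}}{\Gamma(1-\gamma)}\quad(t\to\infty). \tag{4.4}$$
Thus impact grows like the power $1/k$ of volume. Other constants in (4.4) can be absorbed by a change of units.

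We have $\phi(z)\sim z^s$ as $z\downarrow0$. Karamata's Tauberian theorem and the monotone density theorem [4, section 1.7] then give
$$N(t)\sim\frac{t^\gamma}{\Gamma(1+\gamma)},\qquad \nu(t)\sim\nu_0(t)\triangleq\frac{s\,t^{-1-s}}{\Gamma(1-s)}\qquad(t\to\infty).$$

The answer involves one constant for each time scale. The fast scale contributes
$$\Lambda\triangleq\frac{\sigma^2\phi(\theta)^2}{4\theta^2}\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{\theta\log\operatorname{Re}\phi(i\omega)}{\theta^2+\omega^2}\,d\omega\Big). \tag{4.5}$$
For the slow scale, define
$$B_0(x',x)\triangleq\int_x^{x'}(z-x)f_0(z)\,dz=\frac{k|x'|^{k+1}+|x|^{k+1}}{k+1}-x\operatorname{sgn}(x')|x'|^k . \tag{4.6}$$
For $p\in L^{k+1}(0,1)$, extended by zero, and $\rho\ge0$, let
$$I_\rho(p)\triangleq\int_\rho^\infty\!\!\int_{\mathbb R}B_0\big(p(\tau-r),p(\tau)\big)\,d\tau\,\nu_0(r)\,dr,$$
and set
$$v_{k,\gamma}\triangleq\sup_p\Big\{\int_0^1f_0(p(\tau))\,d\tau-I_0(p)\Big\}. \tag{4.7}$$

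**Theorem 4.6.** *Assume (4.4), and let $\beta=1+s(k-1)/2$. Then $0<v_{k,\gamma}<\infty$, and (4.7) has exactly two maximizers, $p_*\ge0$ and $-p_*$. The value satisfies*
$$\lim_{T\to\infty}T^{-\beta}V_T=v_{k,\gamma}\,\Lambda^{(k+1)/2}. \tag{4.8}$$
*If $X^T$ are strategies with $J_T(X^T)/V_T\to1$, and $D^T$ are their price displacements, then*
$$\min_\pm\int_0^1\Big|T^{-s/2}D^T_{T\tau}\mp\sqrt\Lambda\,p_*(\tau)\Big|^{k+1}d\tau\to0\quad\text{in probability}. \tag{4.9}$$

The signal has mean zero, and it is forgotten on the time scale $1/\theta$. Even so, (4.9) says that a nearly optimal investor displaces the price in one direction, by an amount of order $T^{s/2}$, on the scale of the whole horizon.

The proof uses two lemmas, proved in Appendices A and B.

**Lemma 4.7.** *There is $g_*\in L^2(0,\infty)$ such that the stationary process $\xi^*_t=\int_{-\infty}^tg_*(t-v)\,dW_v$ satisfies*
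$$\int_0^\infty\mathbb E(\nabla_r\xi^*_0)^2\,\nu(r)\,dr=w\,\mathbb E[Z_0\xi_0^*]=2\Lambda, \tag{4.10}$$
*and, for the volume effect of every strategy on $[0,T]$,*
$$w\,\mathbb E\int_0^TZ_tE_t\,dt=\mathbb E\langle\xi^*,E\rangle_\nu . \tag{4.11}$$

**Lemma 4.8.**

(i) *For $\rho\le1$, we have $I_\rho(p)\ge c\int_0^1|p|^{k+1}$.*

(ii) *If $\rho_n\to0$ and $I_{\rho_n}(p_n)$ is bounded, then a subsequence of $p_n$ converges in $L^{k+1}$ to some $p$, and $I_0(p)\le\liminf I_{\rho_n}(p_n)$ along it.*

(iii) *The supremum (4.7) is positive and finite. It is attained exactly at $\pm p_*$ for some $p_*\ge0$. It is unchanged if $p$ is restricted to Lipschitz functions with compact support in $(0,1)$.*

We also use the shrinking map $\pi_K(x)=\operatorname{sgn}(x)(|x|-K)^+$. It is nondecreasing and 1-Lipschitz, and $f_0\circ\pi_K\le f_0$. A change of variables in (4.6) gives
$$B_0(\pi_Kx',\pi_Kx)\le\int_x^{x'}(z-x)f_0(z)\mathbb I_{\{|z|>K\}}\,dz\le B_0(x',x). \tag{4.12}$$

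*Proof of Theorem 4.6.* The first assertion is Lemma 4.8(iii). Write $v^*=v_{k,\gamma}\Lambda^{(k+1)/2}$. By homogeneity, $v^*$ is the maximum of $\Lambda\int_0^1f_0(p)-I_0(p)$, attained at $\pm\sqrt\Lambda\,p_*$.

Since $F$ is continuous, every price selection satisfies $E=F(D)$ and
$$B(t,r)=\int_{D_t}^{D_{t-r}}(z-D_t)f(z)\,dz. \tag{4.13}$$
Steps 1 and 2 prove the upper bound, and Step 3 proves the lower bound.

*Step 1. Elimination of the fast scale.* Fix $\varepsilon\in(0,1/8]$ and put $q(t,r)=\nabla_r\xi^*_t$. Choose $K$ so that $f\ge(1-\varepsilon)f_0$ outside $[-K,K]$. Choose $R\ge1$ so that
$$\nu\ge(1-\varepsilon)\nu_0\ \text{ on }(R,\infty),\qquad \int_R^\infty\mathbb Eq(0,r)^2\,\nu(r)\,dr\le\varepsilon^2.$$
Let $\vartheta(r)=1-\varepsilon$ for $r\le R$ and $\vartheta(r)=\varepsilon$ for $r>R$, and define
$$Q_t\triangleq(1+\varepsilon)\int_0^\infty\frac{q(t,r)^2}{2\vartheta(r)}\,\nu(r)\,dr .$$

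The process $Q$ is a stationary functional of the increments of $W$, and hence is ergodic. By (4.10), $\mathbb EQ_0\le\Lambda+O(\varepsilon)$. The variables $q(0,r)$ are centered Gaussian, and their variances are bounded and $\nu$-integrable. It follows that $Q_0$ has all moments and that
$$\int_0^\infty\mathbb E|q(0,r)|^{k+1}\nu(r)\,dr<\infty .$$

Take any strategy, with its cheapest selection $D$, and set $\widetilde D=\pi_KD$. By (3.6) and (4.4),
$$\begin{aligned}q\nabla_rE_t-\vartheta B(t,r)&\le\frac{q^2}{2\vartheta}\sup_{|z-D_t|\le|q|/\vartheta}f(z)\\&\le(1+\varepsilon)\frac{q^2}{2\vartheta}f_0(\widetilde D_t)+C_\varepsilon\big(q^2+|q|^{k+1}\big).\end{aligned}$$
Integrate over the pairs $(t,r)$ for which $t$ or $t-r$ lies in $[0,T]$. Using (3.3), (3.5), and (4.11), we obtain
$$J_T(X)\le\mathbb E\Big[\int_0^TQ_tf_0(\widetilde D_t)\,dt-(1-2\varepsilon)\int_R^\infty\!\!\int_{\mathbb R}B(t,r)\,dt\,\nu(r)\,dr\Big]+C_\varepsilon T. \tag{4.14}$$

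*Step 2. Passage to the slow scale.* Let $X^T$ be any strategies, indexed by a sequence of horizons $T\to\infty$. Put
$$p_T(\tau)=T^{-s/2}D^T_{T\tau},\qquad \widetilde p_T(\tau)=T^{-s/2}\widetilde D^T_{T\tau}.$$
These functions differ by at most $KT^{-s/2}$. By (4.12) and (4.13), $B(t,r)\ge(1-\varepsilon)B_0(\widetilde D_{t-r},\widetilde D_t)$. Since $\beta>1$, rescaling (4.14) gives
$$T^{-\beta}J_T(X^T)\le\mathbb EH_T+o(1),\qquad H_T\triangleq\int_0^1Q_{T\tau}f_0(\widetilde p_T(\tau))\,d\tau-(1-4\varepsilon)I_{R/T}(\widetilde p_T).$$

Fix $\alpha>0$, and let $\mathcal O$ be the closed set of functions whose $L^{k+1}$ distance from $\{\pm\sqrt\Lambda\,p_*\}$ is at least $\alpha$. By Lemma 4.8, there is $c_\alpha\in(0,1]$, independent of $\varepsilon$, such that
$$\Lambda\int_0^1f_0(p)-I_0(p)+c_\alpha\mathbb I_{\mathcal O}(p)\le v^*\quad\text{for all }p. \tag{4.15}$$

By the ergodic theorem, almost surely the functions $\tau\mapsto Q_{T\tau}$ are bounded in $L^{(k+1)/2}(0,1)$ and converge weakly to the constant $\mathbb EQ_0$. Fix such a sample point and a subsequence along which $H_T$ is bounded below. Hölder's inequality and Lemma 4.8(i) show that $I_{R/T}(\widetilde p_T)$ is bounded along it.

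By Lemma 4.8(ii), along a further subsequence both $\widetilde p_T$ and $p_T$ converge in $L^{k+1}$ to some $p$. Then $f_0(\widetilde p_T)\to f_0(p)$ in $L^{(k+1)/(k-1)}$, which is the dual of $L^{(k+1)/2}$. We conclude that, almost surely,
$$\begin{aligned}\limsup_T\big(H_T+c_\alpha\mathbb I_{\mathcal O}(p_T)\big)&\le\sup_p\Big\{\mathbb EQ_0\int_0^1f_0(p)-(1-4\varepsilon)I_0(p)+c_\alpha\mathbb I_{\mathcal O}(p)\Big\}\\&\le v^*+O(\varepsilon).\end{aligned}$$
The last inequality follows from (4.15). Indeed, wherever the expression in braces is nonnegative, $\int f_0(p)$ and $I_0(p)$ are bounded independently of $\varepsilon$.

For $T\ge R$, Lemma 4.8(i) and Young's inequality give $H_T\le C\int_0^1Q_{T\tau}^{(k+1)/2}d\tau$. These majorants are uniformly integrable. We may therefore apply Fatou's lemma and then let $\varepsilon\downarrow0$, to obtain
$$\limsup_{T\to\infty}\Big(T^{-\beta}J_T(X^T)+c_\alpha\mathbb P\{p_T\in\mathcal O\}\Big)\le v^*. \tag{4.16}$$
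Both (4.8) and (4.9) will follow once we show that $\liminf T^{-\beta}V_T\ge v^*$.

*Step 3. Construction.* Let $p$ be Lipschitz with compact support in $(0,1)$. Let $\xi$ be adapted, bounded, uniformly Lipschitz, and jointly stationary with $Z$. On $[0,T]$, set
$$P_t=T^{s/2}p(t/T),\qquad D_t=P_t+\min\{1,t,T-t\}\,\xi_t,\qquad E_t=F(D_t).$$
The process $E$ is Lipschitz and vanishes at $0$ and $T$. It is thus the volume effect of a strategy, and $D$ is a price selection for it. The cost of this strategy is at most the double integral in (3.3).

Put $n_T=T^{\beta-1}$. By (4.4), uniformly in $t$ and in bounded $x$,
$$f(P_t+x)=n_T\big(f_0(p(t/T))+o(1)\big). \tag{4.17}$$
Since $\mathbb E[Z_tF(P_t)]=0$, formulas (3.4) and (4.17) show that the expected gain is
$$T^\beta\Big(w\,\mathbb E[Z_0\xi_0]\int_0^1f_0(p)+o(1)\Big).$$

For the cost, fix $R'\ge1$ and $\rho\in(0,1)$, and use (4.13) on three ranges of $r$.

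If $r\le R'$, then $\nabla_rD_t=\nabla_r\xi_t+O(rT^{s/2-1})$, except within distance $R'+1$ of the endpoints, where $|\nabla_rD_t|\le Cr$. By (4.17), the expected contribution of this range is at most
$$T^\beta\Big(\frac12\int_0^\infty\mathbb E(\nabla_r\xi_0)^2\nu(r)\,dr\int_0^1f_0(p)+o(1)\Big).$$

If $R'<r\le\rho T$, then $B(t,r)\le Cn_T(1+T^{s-2}r^2)$, with $C$ depending on $p$ and $\xi$. This range contributes at most $CT^\beta\big((R')^{-s}+\rho^{2-s}\big)$.

If $r>\rho T$, then $T^{-s(k+1)/2}B(t,r)-B_0\big(p((t-r)/T),p(t/T)\big)\to0$ and $\nu(r)/\nu_0(r)\to1$, both uniformly. This range contributes $T^\beta(I_\rho(p)+o(1))$.

Letting $T\to\infty$, and then $R'\to\infty$ and $\rho\downarrow0$, we find
$$\liminf_{T\to\infty}\frac{V_T}{T^\beta}\ge\Big(w\,\mathbb E[Z_0\xi_0]-\frac12\int_0^\infty\mathbb E(\nabla_r\xi_0)^2\nu(r)\,dr\Big)\int_0^1f_0(p)-I_0(p).$$

To choose $\xi$, truncate $\xi^*$ at $\pm n$ and average the result over $[t-1/n,t]$. Neither operation increases the mean square of an increment, and $\xi_0\to\xi_0^*$ in $L^2$ as $n\to\infty$. By (4.10), the lower limit of the factor in parentheses is at least $\Lambda$. Taking the supremum over $p$ and using Lemma 4.8(iii) completes the proof. ∎

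The next theorem shows how much a position limit restrains the investor.

**Theorem 4.9.** *Assume (4.4). There are $c,C>0$ such that, for all large $M$,*
$$cM^{\varrho}\le\mathcal K(M)\le CM^{\varrho},\qquad \varrho\triangleq\frac{s(k-1)}{2\gamma+sk}.$$

*Proof.* Define $L$ by $M=L^{\gamma+sk/2}$, so that $M^\varrho=L^{s(k-1)/2}$.

For large $x$, the hypothesis of Lemma 4.3 holds with $y=F(x)$ and $H=\varepsilon_0f_0(x)/4$. Moreover, $|y|+H\le2x^k$ and $P\le3x$. The lemma yields a strategy with $|X|\le Cx^kL^\gamma$ and profit rate at least $cx^{k-1}-Cx^{k+1}L^{-s}$. Taking $x$ to be a small multiple of $L^{s/2}$ proves the lower bound.

For the upper bound, let $|X|\le M$ and put $\overline E_t=L^{-1}\int_L^{2L}E_{t-r}\,dr$. For $t\le T$, this is the convolution of $u$ with a function that rises from zero to $L^{-1}\int_0^LG$ and then decreases. Integration by parts gives
$$|\overline E_t|\le CML^{-\gamma}=CL^{sk/2}.$$
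Since $\Phi\ge0$ and $D_tE_t-\Phi(E_t)=\Phi^*(D_t)$,
$$\frac1L\int_L^{2L}B(t,r)\,dr\ge\Phi^*(D_t)-D_t\overline E_t\ge c|D_t|^{k+1}-C-CL^{sk/2}|D_t| .$$
Insert this in (4.14), with $\varepsilon=1/8$ and $L\ge R$, and use $\nu\ge cL^{-1-s}$ on $[L,2L]$. Writing $|D_t|=L^{s/2}x$, we obtain
$$\frac{J_T(X)}T\le C+L^{s(k-1)/2}\,\mathbb E\sup_{x\ge0}\big(kQ_0x^{k-1}+Cx-cx^{k+1}\big).$$
The expectation is finite because $Q_0$ has all moments. ∎

*Example 2.3 (square-root book, continued).* Take $G(t)=(\pi t)^{-1/2}$. Then $k=2$, $s=1/2$, and $\phi(z)=\sqrt z$. Formula (4.5) gives $\Lambda=\sigma^2(2\theta)^{-3/2}$, so that
$$V_T\sim v_{2,1/2}\,\frac{\sigma^3}{(2\theta)^{9/4}}\,T^{5/4},\qquad cM^{1/4}\le\mathcal K(M)\le CM^{1/4}.$$
Constant functions in (4.7) give $v_{2,1/2}>1.02$. Keeping in $I_0$ only the pairs with one time outside $[0,1]$ gives
$$I_0(p)\ge\int_0^1\frac{\tau^{-1/2}+2(1-\tau)^{-1/2}}{3\sqrt\pi}\,|p(\tau)|^3\,d\tau\ge0.78\int_0^1|p(\tau)|^3\,d\tau,$$
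and hence $v_{2,1/2}<1.24$.

An integrable kernel makes the capacity of this book finite, but the capacity then depends on where the memory is cut off. Letting $L\to\infty$ in (4.3) gives $\mathcal K\ge cN(1)x-Cbx^3$ for large $x$. Thus $\mathcal K\ge c\,(\int_0^\infty G)^{1/2}$ when $\int_0^\infty G$ is large and $N(1)$ stays bounded away from zero.

### 4.3. Memory that depends on the price level.

So far, all price levels have recovered at the same speed. We now allow an arbitrary mixture of speeds at each level. Put $\mathbb I_p(x)=\mathbb I_{\{x>p\}}-\mathbb I_{\{0>p\}}$. For a price displacement $D$, define
$$X^{p,\lambda}_t\triangleq(1+\lambda)\int_0^te^{-\lambda(t-v)}\mathbb I_p(D_v)\,dv\quad(0\le\lambda<\infty),\qquad X^{p,\infty}_t\triangleq\mathbb I_p(D_t).$$
Up to normalization, this is the number of shares sold by a group of investors with reservation price $A_t+p$ who revisit the market at rate $\lambda$, in the spirit of [9].

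An *anchored book* is a measure $\Pi$ on $\mathbb R\times[0,\infty]$ whose first marginal $\overline\mu$ has a locally bounded density. The position that produces the displacement $D$ is
$$X_t=\int X_t^{p,\lambda}\,\Pi(dp,d\lambda).$$
For books with such a density, the model of section 2 is the product
$$\Pi=\mu\otimes\big(a\delta_\infty+b\delta_0+(1+\lambda)^{-1}m\big).$$
The dynamics of [17], with resilience function $h$, correspond to $\Pi=\mu\otimes\delta_\infty+d(h\circ F)\otimes\delta_0$.

We say that $\Pi$ has *long memory* if it has no mass at $\lambda=0$. Equivalently, $X_T=o(T)$ for every bounded $D$. Thus trading forever at a constant nonzero rate cannot leave the price displacement bounded.

A strategy is now specified by an adapted, bounded, uniformly Lipschitz $D$ with $D_0=0$. By the coarea formula, $X$ has finite variation on bounded intervals. We set
$$J_T=\mathbb E\Big[\int_0^TZ_tX_t\,dt-\int_0^TD_t\,dX_t\Big],$$
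and we let $\mathcal K_\Pi$ be the supremum of $\liminf_T J_T/T$ over such $D$.

**Theorem 4.10.** *There are $\varepsilon,c>0$, depending only on $\sigma$ and $\theta$, such that every anchored book with long memory satisfies*
$$\mathcal K_\Pi\ge c\sup_{p_0}\overline\mu\big([p_0,p_0+\varepsilon)\big).$$
*Consequently, if $\mathcal K_\Pi<\infty$, there is $C$ such that every strategy satisfies*
$$\max_{v\le t}|D_v|\ge\frac{|X_t|}{C(1+t)}-1,\qquad t\ge0. \tag{4.18}$$

*Proof.* Let $\zeta_t=n\int_{t-1/n}^t\mathbb I_{\{Z_v>0\}}\,dv$. Since $Z$ is continuous, $\mathbb P\{\zeta_0\ne\mathbb I_{\{Z_0>0\}}\}\to0$ as $n\to\infty$. Fix $n$ so large that
$$\mathbb E\big[Z_0\mathbb I_{\{\zeta_0>x\}}\big]\ge\tfrac12\mathbb EZ_0^+,\qquad 0\le x<1. \tag{4.19}$$
Take $D_t=\min\{t,1\}(p_0+\varepsilon\zeta_t)$, and let $U=[p_0,p_0+\varepsilon)$.

The profit is linear in $\Pi$, so we estimate it one layer $(p,\lambda)$ at a time. Only $p$ in a bounded interval matter. On $[0,T]$,
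$$|X^{p,\lambda}|\le N_\lambda(T)\triangleq(1+\lambda)(1-e^{-\lambda T})/\lambda,\qquad N_\infty\triangleq1.$$
For $T\ge1$ we have $1\le N_\lambda(T)\le1+T$, and $N_\lambda(T)/T\to0$ for each $\lambda>0$.

By (2.1), the expected gain from the layer is
$$\int_0^T\frac{1+\lambda}{\theta+\lambda}\big(1-e^{-(\theta+\lambda)(T-t)}\big)\,\mathbb E[Z_t\mathbb I_p(D_t)]\,dt,$$
with the weight equal to 1 when $\lambda=\infty$. For $t\ge1$ and $p\notin U$, the indicator is constant and the expectation is zero. For $p\in U$ we use (4.19). The gain is therefore at least $c_3T\,\mathbb I_{\{p\in U\}}-C$, with $c_3>0$ depending only on $\sigma$ and $\theta$.

After an integration by parts, the cost of the layer is $-\varepsilon\int_1^TX^{p,\lambda}_t\,d\zeta_t+O(N_\lambda(T))$. We bound the integral in three cases.

- If $p\notin U$, then $X^{p,\lambda}$ is monotone on $[1,T]$, and the integral is $O(N_\lambda(T))$.
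- If $p\in U$ and $\lambda\ge1$, then $|X^{p,\lambda}|\le2$ and $|\zeta'|\le n$. The integral is at most $2nT$ in absolute value.
- If $p\in U$ and $\lambda<1$, then $X^{p,\lambda}$ is 4-Lipschitz. Another integration by parts bounds the integral by $4T+2N_\lambda(T)$.

Choose $\varepsilon=c_3/(4n+8)$. The profit from the layer is then at least
$$\tfrac12c_3T\,\mathbb I_{\{p\in U\}}-C(p_0)N_\lambda(T).$$
Integrate against $\Pi$, divide by $T$, and use dominated convergence. This proves the first assertion.

If $\mathcal K_\Pi<\infty$, it follows that $\overline\mu([-x,x])\le C(1+x)$ for $x\ge0$. Since $|X_t|\le(1+t)\,\overline\mu([-x,x])$ with $x=\max_{v\le t}|D_v|$, we obtain (4.18). ∎

Inequality (4.18) excludes the square-root law, and every other sublinear law, for large orders of a fixed duration. We close by showing that the anchoring of the book cannot be dropped from this conclusion.

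*Example 4.11 (a model without a fixed book).* Let $E^\rho_t=\int_0^te^{-\rho(t-v)}u_v\,dv$. Add the impacts of the different time scales, rather than their volumes (compare [13]):
$$D_t=\int_0^\infty\operatorname{sgn}(E^\rho_t)\,|E^\rho_t|^{1/k}\rho^{\gamma/k-1}\,d\rho .$$
Buying at a constant rate $u$ gives $D_t=c\,(ut^{1-\gamma})^{1/k}$. Long after a purchase of $\overline X$ shares, $D_t\sim c\,(\overline Xt^{-\gamma})^{1/k}$. These are the scaling laws of the power-law book with a power-law kernel.

The cost, however, is a mixture of the nonnegative costs of exponential models. By (3.3), it is at least
$$c\int_1^2\!\!\int_0^T|E_t^\rho|^{1+1/k}\,dt\,d\rho .$$
By (3.4), the expected gain is at most $C\,\mathbb E\int_0^T|Z_tE_t^\rho|\,dt$ for each $\rho\in[1,2]$. Averaging over $\rho$ and applying Young's inequality gives $V_T=O(T)$.

Two models can therefore share the same scaling laws for impact and decay, both be free of price manipulation, and still differ on whether the capacity is finite.

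## Appendix A. The linear problem.

*Proof of Lemma 4.7.* Since $b=0$,
$$S(\omega)\triangleq\operatorname{Re}\phi(i\omega)=\int_0^\infty(1-\cos\omega r)\nu(r)\,dr=\int\frac{\omega^2}{\omega^2+\lambda^2}\,m(d\lambda).$$
The first formula and $\nu\sim\nu_0$ give $S(\omega)\ge c|\omega|^s$ near zero. The second shows that $S$ increases with $|\omega|$ and is at most $C(1+\omega^2)$.

Hence there is an outer function $\Theta$ on the right half-plane, positive on the real axis, with $|\Theta(i\omega)|^2=S(\omega)$. The exponential in (4.5) equals $\Theta(\theta)^{-2}$. We use Smirnov's theorem: the product of an outer function and an $H^2$ function belongs to $H^2$ if its boundary values are square integrable [11, Chapter II].

Let $c_4=w\sigma\sqrt{2\theta}$. Because $s<1$, the function
$$\widehat g_*(z)\triangleq\frac{c_4}{2\Theta(\theta)\,\Theta(z)(\theta+z)}$$
belongs to $H^2$. It is therefore the Laplace transform of a real $g_*\in L^2(0,\infty)$.

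Let $g\in L^2(0,\infty)$, extended by zero, satisfy $\langle g,g\rangle_\nu<\infty$. Then $\Theta\widehat g\in H^2$, and the formulas of Plancherel and Cauchy give
$$\langle g_*,g\rangle_\nu=\frac{c_4}{\Theta(\theta)}\cdot\frac1{2\pi}\int_{\mathbb R}\frac{\Theta(i\omega)\widehat g(i\omega)}{\theta-i\omega}\,d\omega=c_4\int_0^\infty e^{-\theta t}g(t)\,dt. \tag{A.1}$$
For $g=g_*$, both sides equal $c_4^2/(4\theta\,\Theta(\theta)^2)=2\Lambda$. By the Itô isometry, this is (4.10).

Now let $E$ be a volume effect on $[0,T]$. Theorem 3.1 with $\psi=\mathrm{id}$ shows that $\langle E,E\rangle_\nu$ is bounded. Let $\int h(t,v)\,dW_v$ be the orthogonal projection of $E_t$ onto the Wiener integrals of deterministic functions. Since $E$ is adapted, $h(t,v)=0$ for $v>t$. Since a projection does not increase norms, $h\in L^2(\mathbb R^2)$ and
$$\int\langle h(\cdot,v),h(\cdot,v)\rangle_\nu\,dv<\infty .$$
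Thus (A.1) applies to $h(v+\cdot,v)$ for almost every $v$, and
$$\begin{aligned}\mathbb E\langle\xi^*,E\rangle_\nu&=\int\big\langle g_*(\cdot-v),h(\cdot,v)\big\rangle_\nu\,dv\\&=c_4\iint e^{-\theta(t-v)}h(t,v)\,dt\,dv=w\,\mathbb E\int_0^TZ_tE_t\,dt .\end{aligned}$$
Fubini's theorem is justified by the Cauchy–Schwarz inequality, because for each $r$ only a set of times of length at most $2T$ contributes. ∎

## Appendix B. The limit problem.

*Proof of Lemma 4.8.* (i) For $r>1$, the supports of $p$ and $p(\cdot-r)$ are disjoint. By (4.6), the inner integral in $I_\rho(p)$ then equals $\int_0^1|p|^{k+1}$.

(ii) Let $\Psi(x)=\operatorname{sgn}(x)|x|^{(k+1)/2}$. The ratio $B_0(x',x)/(\Psi(x')-\Psi(x))^2$ is homogeneous of degree zero. It extends to a continuous positive function on the unit circle, and so it is bounded below by a positive constant.

By (i), the functions $g_n=\Psi(p_n)$ are bounded in $L^2$. For each $h>0$ and all large $n$,
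$$\Big\|g_n-\frac1h\int_h^{2h}g_n(\cdot-r)\,dr\Big\|_2^2\le\frac1h\int_h^{2h}\|\nabla_rg_n\|_2^2\,dr\le Ch^sI_{\rho_n}(p_n).$$
For fixed $h$, the moving averages are bounded in $H^1$ and have a common compact support. They are therefore precompact in $L^2$. Since $h$ is arbitrary, $\{g_n\}$ is precompact in $L^2$ as well.

Because $|x-x'|^{k+1}\le C(\Psi(x)-\Psi(x'))^2$, a subsequence of $p_n$ converges in $L^{k+1}$ and almost everywhere. Fatou's lemma gives the stated inequality.

(iii) The supremum is finite by (i), and it is attained by (i) and (ii). It is positive because a small multiple of a smooth bump has positive value.

By (4.6), replacing $p$ by $|p|$ does not increase $I_0(p)$. If $I_0(p)$ is finite, the replacement strictly decreases it unless $p$ has one sign almost everywhere. Every maximizer therefore has one sign.

For $p\ge0$, put $v=p^{k+1}$. This substitution is familiar from nonlinear eigenvalue problems [6]. In the new variable, the integrand of $I_0$ is
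$$\frac{kv'+v}{k+1}-(v')^{k/(k+1)}v^{1/(k+1)},$$
where $v'$ denotes the value at the earlier time. This expression is convex in $(v',v)$, while $f_0(p)=kv^{(k-1)/(k+1)}$ is strictly concave in $v$. The nonnegative maximizer $p_*$ is thus unique.

Finally, we approximate $p_*$ by three operations, none of which increases $I_0$.

1. Compress time about $1/2$ by a factor $\lambda<1$. This multiplies $I_0$ by $\lambda^{1-s}$.
2. Mollify $v$, keeping its support inside $(0,1)$. This does not increase $I_0$, by convexity and translation invariance.
3. Apply $\pi_K$ with small $K>0$ to $v^{1/(k+1)}$. This does not increase $I_0$, by (4.12).

The result is Lipschitz and has compact support in $(0,1)$. It can be made arbitrarily close to $p_*$ in $L^{k+1}$, and $\int f_0(p)$ is continuous in that norm. ∎

## REFERENCES

[1] E. Abi Jaber, A. Bondi, N. De Carvalho, E. Neuman, and S. Tuschmann, *Fredholm Approach to Nonlinear Propagator Models*, arXiv:2503.04323 (2025).

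[2] E. Abi Jaber and E. Neuman, *Optimal liquidation with signals: The general propagator case*, Math. Finance, 35 (2025), pp. 841–866.

[3] A. Alfonsi, A. Fruth, and A. Schied, *Optimal execution strategies in limit order books with general shape functions*, Quant. Finance, 10 (2010), pp. 143–157.

[4] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, Cambridge, 1987.

[5] J.-P. Bouchaud, Y. Gefen, M. Potters, and M. Wyart, *Fluctuations and response in financial markets: The subtle nature of "random" price changes*, Quant. Finance, 4 (2004), pp. 176–190.

[6] L. Brasco and G. Franzina, *Convexity properties of Dirichlet integrals and Picone-type inequalities*, Kodai Math. J., 37 (2014), pp. 769–799.

[7] N. De Carvalho, Y. Ouazzani Chahdi, and G. Szymanski, *Trading with Market Resistance and Concave Price Impact*, arXiv:2601.03215 (2026).

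[8] J. Donier, J. Bonart, I. Mastromatteo, and J.-P. Bouchaud, *A fully consistent, minimal model for non-linear market impact*, Quant. Finance, 15 (2015), pp. 1109–1121.

[9] D. Duffie, *Asset price dynamics with slow-moving capital*, J. Finance, 65 (2010), pp. 1237–1267.

[10] M. Forde, L. Sánchez-Betancourt, and B. Smith, *Optimal trade execution for Gaussian signals with power-law resilience*, Quant. Finance, 22 (2022), pp. 585–596.

[11] J. B. Garnett, *Bounded Analytic Functions*, revised 1st ed., Springer, New York, 2007.

[12] J. Gatheral, *No-dynamic-arbitrage and market impact*, Quant. Finance, 10 (2010), pp. 749–759.

[13] N. Hey, I. Mastromatteo, J. Muhle-Karbe, and K. Webster, *Trading with concave price impact and impact decay—theory and evidence*, Oper. Res. (2025), doi:10.1287/opre.2023.0620.

[14] G. Huberman and W. Stanzl, *Price manipulation and quasi-arbitrage*, Econometrica, 72 (2004), pp. 1247–1275.

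[15] M. Lee, *Price Manipulation in Nonlinear Transient Impact Models: Rigidity before Memory and Complete Positivity after Memory*, arXiv:2609.02447 (2026).

[16] A. Obizhaeva and J. Wang, *Optimal trading strategy and supply/demand dynamics*, J. Financial Markets, 16 (2013), pp. 1–32.

[17] S. Predoiu, G. Shaikhet, and S. Shreve, *Optimal execution in a general one-sided limit-order book*, SIAM J. Financial Math., 2 (2011), pp. 183–212.

[18] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, Berlin, 2012.

[19] M. Smerlak, *Optimal Trading Filters and the Value of Predictive Signals*, arXiv:2610.24558 (2026).

[20] B. Tóth, Y. Lempérière, C. Deremble, J. de Lataillade, J. Kockelkoren, and J.-P. Bouchaud, *Anomalous price impact and the critical nature of liquidity in financial markets*, Phys. Rev. X, 1 (2011), 021006.

[21] R. Zacher, *Boundedness of weak solutions to evolutionary partial integro-differential equations with discontinuous coefficients*, J. Math. Anal. Appl., 348 (2008), pp. 137–149.
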